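\documentclass[a4paper,10pt]{amsart}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\G}{\mathbb{G}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\Var}{\operatorname{Var}}

\begin{document}
\title[Optimality of the mean excess test]{Optimality of the mean excess test for tempered tails under infinite variance, and application to generalized hyperbolic models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study how well the mean excess plot of an i.i.d.\ sample separates a heavy tail from the same tail multiplied by $e^{-\tau x}$. Take a regular parametric model with a finite mean and an exponentially small left tail, and compare the plot with plots simulated from the fitted law. If the variance is infinite, this test has the local asymptotic power of the Neyman--Pearson test that knows all the parameters, while the Kolmogorov--Smirnov test has no local power. If the variance is finite and the fit is efficient, it falls strictly short of that power. Without any model, for regularly varying tails of index in $(1,2)$, comparing one point of the plot with Hill's estimator comes arbitrarily close to the Neyman--Pearson power. It attains that power under a logarithmic remainder condition, and no test attains it for all such tails. Finally we find the null limit of the likelihood ratio for Student against generalized hyperbolic laws, on compact parameter sets, for $2<\nu<4$ degrees of freedom and uniformly in the skewness.

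\medskip
\noindent\textbf{Keywords}: Mean excess function, Graphical test, Semi-heavy tails, Most powerful test, Contiguity, Stable laws, Generalized hyperbolic distributions.
\end{abstract}
\maketitle

\section{Introduction}

Let $X_1,\dots,X_n$ be independent copies of a random variable $X$ with a finite mean, distribution function $F=1-\bar F$ and right endpoint $x_F$. Write $S_n=X_1+\dots+X_n$. For $u<x_F$, the mean excess function and its empirical version are
\[
e(u)=\E(X-u\mid X>u),\qquad
e_n(u)=\frac{\sum_{i}(X_i-u)_+}{\sum_{i}\I_{[X_i>u]}}\qquad(0/0=0).
\]

Lo, Ba, Deme and Seck \cite{LBDS} turn $e_n$ into a graphical goodness of fit test. They simulate many plots from a candidate law and compare the observed plot with them. For monthly stock data they choose in this way between two kinds of generalized hyperbolic (\textit{Gh}) laws. Student laws have a power tail. Normal inverse Gaussian laws have \emph{semi-heavy} tails, a power times an exponential. They do not study the power of the test. Moreover their limit theory needs a finite variance, and five of their eight fitted laws are skew Student laws with about $2.5$ degrees of freedom, whose variance is infinite.

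We ask how well the plot can make this choice. Define the \emph{tempered law}
\[
dF^\tau(x)=e^{-\tau x}\,dF(x)/M(\tau),\qquad M(\tau)=\E e^{-\tau X},\qquad \tau\ge0 .
\]
Tempering turns a Pareto law into a power law with exponential cutoff, and a skew Student law into a semi-heavy \textit{Gh} law. Fix a level $\gamma\in(0,1/2)$. If $F$ is known and continuous, the uniformly most powerful test of $\tau=0$ rejects when $S_n\le s_n(F)$, the $\gamma$-quantile of $S_n$ under $F$. We call it the \emph{oracle}. It needs the whole of $F$, including the tail index.

The limit theory of $e_n$ under a finite variance is due to Yang \cite{Yang}, Hall and Wellner \cite{HW}, and Cs\"org\H{o} and Zitikis \cite{CZ}. The use of the plot for tails goes back to Davison and Smith \cite{DS}. Ghosh and Resnick \cite{GR} and Das and Ghosh \cite{DG} found its limits for heavy tails, including stable limits, and derived confidence bounds. Tests for truncated tails are given in \cite{AMP,BFG,CS}, and tempered power laws are fitted in \cite{CSN,MRS}. Exponential families generated by stable laws, which appear below as limits, were studied by Janssen \cite{Jan}. Likelihood ratios with infinite Fisher information were studied for mixtures in \cite{BMX}. We know of no earlier optimality theorem for a mean excess test of tempering, and of no limit theory for the \textit{Gh} likelihood ratio at a Student law with $2<\nu<4$.

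Our main finding is that the plot is optimal exactly where the Gaussian theory stops. In a regular model with an efficient fit, the graphical test matches the oracle against local alternatives if and only if the variance is infinite (Theorem \ref{t1}). No regular variation is needed for this. For regularly varying tails of index in $(1,2)$, the model can be dropped at an arbitrarily small cost in power (Theorem \ref{t2}). This cost cannot be removed for all such tails at once, and for indices above $2$ no model-free test can guarantee any local power (Theorem \ref{t3}).

Section \ref{s2} treats parametric models and Section \ref{s3} model-free tests. Section \ref{s4} is devoted to \textit{Gh} laws, including nearly symmetric ones, for which we use the likelihood ratio. The longest proof is in the Appendix.

Throughout, $c$ and $C$ are positive constants that may change from line to line, $\Phi(z_\gamma)=\gamma$, and $\G_n(g)=n^{-1/2}\sum_i(g(X_i)-\E g(X))$. The total variation distance is $d_{TV}$, and $d_H^2=\int(\sqrt f-\sqrt g)^2$. We use the theory of contiguity as presented in \cite[Chapters 6 and 7]{vdV}.

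\section{Optimality of the graphical test}\label{s2}

We make the following assumption, in which $d=0$ is allowed.

\medskip
\noindent\textbf{(A)} The laws $F_\eta$, with $\eta$ in an open subset of $\mathbb R^d$, have Lebesgue densities $f_\eta$. The model is differentiable in quadratic mean at $\eta_0$, with score $\dot\ell$. The law $F=F_{\eta_0}$ has a finite mean, and $\int e^{-\tau_0x}dF_\eta(x)$ is bounded near $\eta_0$ for some $\tau_0>0$. Under $\PP=F^{\otimes n}$ the estimator $\hat\eta$ satisfies $\hat\eta-\eta_0=O_\PP(n^{-1/2})$.

\medskip
Let $c_n(u,\eta)$ be the $\gamma$-quantile of $e_n(u)$ under $F_\eta$. The curve $c_n(\cdot,\hat\eta)$ is the pointwise lower envelope of the plots simulated from the fitted law. The \emph{graphical test} rejects when the observed plot falls below it.

Put $D(\tau)=\E\min(1,\tau^2X^2)$. A \emph{local alternative} is a sequence
\[
\QQ_n=(F_{\eta_n}^{\tau_n})^{\otimes n},\qquad \eta_n=\eta_0+O(n^{-1/2}),\qquad nD(\tau_n)=O(1).
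\]
The null case $\tau_n=0$ is included.

\begin{theorem}\label{t1}
Assume \textup{(A)}, and let $I=[u_0,u_1]$ with $u_1<x_F$.

\textup{(a)} Let $\E X^2=\infty$. Under every local alternative, with probability tending to one, the three events
\[
\{\exists u\in I:\ e_n(u)<c_n(u,\hat\eta)\},\quad
\{\forall u\in I:\ e_n(u)<c_n(u,\hat\eta)\},\quad
\{S_n\le s_n(F_{\eta_n})\}
\]
all occur or all fail. Thus the graphical test has asymptotic level $\gamma$, and its power differs by $o(1)$ from that of the oracle that knows $\eta_n$.

\textup{(b)} Let $\E X^2=\infty$ and $\eta_n=\eta_0$. Over any $F$-Donsker class, $\G_n$ has the same weak limit under a local alternative as under $\PP$.

\textup{(c)} Let $\E X^2<\infty$ and $0<F(u)<1$. Suppose that $\mathcal I=\E\dot\ell\dot\ell^{\top}$ is invertible and $\sqrt n(\hat\eta-\eta_0)=\mathcal I^{-1}\G_n(\dot\ell)+o_\PP(1)$. For each $h>0$, the limiting power of the graphical test at $u$ against $F^{h/\sqrt n}$ is strictly less than that of the oracle.
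\end{theorem}

By (b), the Kolmogorov--Smirnov and Cram\'er--von Mises tests have limiting power equal to their limiting size when the variance is infinite. This remains true if the parameters are estimated by an asymptotically linear estimator with a square integrable influence function.

The proof uses the following lemma. It also shows that local alternatives are the relevant ones. The oracle's power tends to $\gamma$ if $nD(\tau_n)\to0$ and to one if $nD(\tau_n)\to\infty$, and it stays above $\gamma$ in between.

\begin{lemma}\label{l1}
Under \textup{(A)}, local alternatives are contiguous to $\PP$, and $d_H^2(F,F^\tau)\asymp D(\tau)$ as $\tau\downarrow0$.
\end{lemma}

\noindent\textbf{Proof.} For small $\tau$ we have $\tau^2\le CD(\tau)$. For $\eta$ near $\eta_0$, the exponential moment gives
\[
\E_\eta(e^{-\tau X}-1)^2\le\E_\eta\min(1,\tau^2X^2)+C\tau^2\le CD(\tau)+2d_H^2(F_\eta,F).
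\]
At $(\eta_n,\tau_n)$ this is $O(1/n)$. So the likelihood ratio of $\QQ_n$ with respect to $F_{\eta_n}^{\otimes n}$ has a bounded second moment. Since $F_{\eta_n}^{\otimes n}$ is contiguous to $\PP$, so is $\QQ_n$. The same display gives $d_H^2(F,F^\tau)\le CD(\tau)$.

Conversely, let $x_0$ be a median of $X$. A variance is at least half the second moment about a median. Hence
\[
M(\tau)\,d_H^2(F,F^\tau)\ge\Var(e^{-\tau X/2})\ge c\,\E\min(1,\tau^2(X-x_0)^2)\ge cD(\tau).\qquad\square
\]

\medskip
\noindent\textbf{Proof of Theorem \ref{t1}.} (a) Put $T_n(u)=n\E X+n\bar F(u)(e_n(u)-e(u))$. This is a nonrandom increasing function of $e_n(u)$, so the test can be written in terms of $T_n(u)$.

\emph{Step 1: the plot reproduces the sum.} We have
\[
(e_n(u)-e(u))\sum_i\I_{[X_i>u]}=S_n-n\E X-\sum_i\big\{\min(X_i,u)+e(u)\I_{[X_i>u]}-\E X\big\}.
\]
The terms in braces are centered. Write $\min(X,u)=\min(X,u_0)+\int_{u_0}^u\I_{[X>v]}dv$. Since $\min(X,u_0)$ has a finite variance and $e$ is bounded on $I$, the last sum is $O_\PP(\sqrt n)$ uniformly on $I$. Also $\sum_i\I_{[X_i>u]}=n\bar F(u)(1+O_\PP(n^{-1/2}))$ uniformly on $I$, and $S_n=O_\PP(n)$. Therefore
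\begin{equation}\label{e1}
R_n:=\sup_{u\in I}|T_n(u)-S_n|=O_\PP(\sqrt n).
\end{equation}

\emph{Step 2: errors of order $\sqrt n$ do not matter.} Esseen's inequality \cite{Ess} states that
\[
\sup_s\PP(s\le S_n\le s+L)\le C\big(n\,\E\min(1,(X_1-X_2)^2/L^2)\big)^{-1/2},\qquad L>0.
\]
As the variance is infinite, it gives, for every $K$,
\begin{equation}\label{e2}
\sup_s\PP(|S_n-s|\le K\sqrt n)\to0.
\end{equation}
By contiguity, \eqref{e1} and \eqref{e2} also hold under $\PP_n'=F_{\eta_n}^{\otimes n}$.

\emph{Step 3: the parameter does not matter.} We claim that
\begin{equation}\label{e3}
\sup_s|\PP_n'(S_n\le s)-\PP(S_n\le s)|\to0 .
\end{equation}
Take $K>0$ with $F(K)\ge1/2$, and put $S_n^K=\sum_iX_i\I_{[X_i>K]}+n\E X\I_{[X\le K]}$. Then $S_n-S_n^K$ is of order $\sqrt n$ in probability under $\PP$, hence under $\PP_n'$. By \eqref{e2}, under either law the distribution functions of $S_n$ and $S_n^K$ differ uniformly by $o(1)$.

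The squared Hellinger distance between the laws of $X\I_{[X>K]}$ under $\eta_n$ and $\eta_0$ is at most $9\int_K^\infty(\sqrt{f_{\eta_n}}-\sqrt{f_{\eta_0}})^2$. By differentiability in quadratic mean, the two laws of $S_n^K$ are therefore within total variation distance $C(\E|\dot\ell|^2\I_{[X>K]})^{1/2}+o(1)$, where $C$ does not depend on $K$. Letting $K\to\infty$ proves \eqref{e3}.

\emph{Step 4: conclusion.} Let $s_n^\pm$ be the $(\gamma\pm\varepsilon)$-quantiles of $S_n$ under $\PP$, and fix $K$. Relations \eqref{e1}--\eqref{e3} hold for every sequence $\eta_n=\eta_0+O(n^{-1/2})$. So for large $n$, the $\gamma$-quantiles of $S_n$ and of $T_n(u)$ under $F_\eta$ lie in $[s_n^-,s_n^+]$, for all $u\in I$ and all $|\eta-\eta_0|\le K/\sqrt n$. For $K$ large, the three events can thus disagree only if
\[
|\hat\eta-\eta_0|>K/\sqrt n\qquad\text{or}\qquad s_n^--R_n\le S_n\le s_n^++R_n .
\]
By \eqref{e1} and \eqref{e2}, the second event has $\PP$-probability at most $2\varepsilon+o(1)$. Let $K\to\infty$ and $\varepsilon\to0$, and apply Lemma \ref{l1}.

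\smallskip
(b) Since $D(\tau)/\tau^2\to\E X^2=\infty$, we have $\sqrt n\,\tau_n\to0$. Also $d_{TV}(F^\tau,F)=O(\tau)$, because the mean is finite. By the Lindeberg theorem, $\G_n(g)$ has the same normal limit under $\QQ_n$ and $\PP$ for every bounded $g$. Contiguity extends this to $g\in L^2(F)$ by approximation, and it preserves asymptotic equicontinuity.

\smallskip
(c) Put $\psi=(X-u-e(u))\I_{[X>u]}$. Let $\chi$ be $\psi$ minus its projection in $L^2(F)$ on the span of $\dot\ell$. We have $\sqrt n\bar F(u)(e_n(u)-e(u))=\G_n(\psi)+o_\PP(1)$. By Le Cam's third lemma, this statistic is asymptotically $N(g^\top\E\psi\dot\ell,\|\psi\|^2)$ under $\eta_0+g/\sqrt n$, locally uniformly in $g$. So the test rejects when $\G_n(\chi)<z_\gamma\|\psi\|+o_\PP(1)$.

If $\chi=0$, the limiting power is zero. Otherwise, by the third lemma again, it equals
\[
\Phi\Big(z_\gamma\frac{\|\psi\|}{\|\chi\|}+h\frac{\E\chi X}{\|\chi\|}\Big)\le\Phi\big(z_\gamma+h\sqrt{\Var X}\big),
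\]
and the right side is the oracle's limiting power. Since $z_\gamma<0$, equality would force $\chi=\psi$ to be a nonzero multiple of $X-\E X$. This is impossible, because $\psi=0$ on $\{X\le u\}$ and $F$ has a density. \hfill$\square$

\section{Testing without a model}\label{s3}

Let now $X>0$ have a density, and let $\bar F$ be regularly varying with index $-a$. Write $\xi=1/a$, and define $b_n$ by $n\bar F(b_n)=1$. With $X_{(1)}\ge X_{(2)}\ge\cdots$ the order statistics, put
\[
H_k=\frac1k\sum_{i=1}^k\log\frac{X_{(i)}}{X_{(k+1)}},\qquad
A_k=1+\frac{e_n(X_{(k+1)})}{X_{(k+1)}}=\frac1k\sum_{i=1}^k\frac{X_{(i)}}{X_{(k+1)}} .
\]
Here $H_k$ is Hill's estimator. Let $E_1,\dots,E_k$ be independent standard exponential variables with average $\bar E$, and let $q_k(x)$ be the $\gamma$-quantile of $k^{-1}\sum_i\exp(xE_i/\bar E)$. Our test is
\[
\varphi_{n,k}=\I_{[A_k<q_k(H_k)]},\qquad k\ge2 .
\]
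It rejects when the plot lies too far below the height that Hill's estimator predicts. For an exact Pareto tail it is the classical conditional test given the sufficient statistic $H_k$. It uses no knowledge of $F$.

Let $\varphi_n^*$ be the oracle. Let $\Gamma_1<\Gamma_2<\cdots$ be the points of a unit rate Poisson process. For $1<a<2$ put
\[
\kappa_k=\frac{k^{1-\xi}}{1-\xi},\qquad Y=\lim_{k\to\infty}\Big(\sum_{i\le k}\Gamma_i^{-\xi}-\kappa_k\Big).
\]
The variable $Y$ is centered, spectrally positive and $a$-stable. Its distribution function is continuous and strictly increasing. Let $y_\gamma$ be its $\gamma$-quantile.

\begin{theorem}\label{t2}
Let $1<a<2$, $h\ge0$ and $\QQ_n=(F^{h/b_n})^{\otimes n}$. The oracle's power tends to
\[
\pi(h)=\E\big[e^{-hY}\I_{[Y\le y_\gamma]}\big]\big/\E e^{-hY}.
\]
\textup{(a)} For each fixed $k\ge2$, the size of $\varphi_{n,k}$ tends to $\gamma$, and
\[
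\lim_{k\to\infty}\limsup_{n\to\infty}\QQ_n(\varphi_{n,k}\ne\varphi_n^*)=0 .
\]
\textup{(b)} If $\bar F(x)=Cx^{-a}\big(1+o((\log x)^{-1/2})\big)$ and $k=\lfloor\log n\rfloor$, then $\QQ_n(\varphi_{n,k}\ne\varphi_n^*)\to0$.
\end{theorem}

\noindent\textbf{Proof.} By Karamata's theorem $nD(h/b_n)=O(1)$, so $\QQ_n$ is contiguous to $\PP$. Under $\PP$, realize the sample as $X_{(i)}=\bar F^{-1}(\Gamma_i/\Gamma_{n+1})$, and put $Y_n=(S_n-n\E X)/b_n$. By the series representation of stable limits \cite{LWZ}, $Y_n$ converges in law to $Y$ jointly with $\Gamma_1,\dots,\Gamma_k$, for each $k$. Since $Y$ is a function of the $\Gamma_i$, it follows that $Y_n\to Y$ in probability. Hence $\varphi_n^*-\I_{[Y\le y_\gamma]}\to0$ in probability. The likelihood ratio $L_n=e^{-hY_n}/\E e^{-hY_n}$ is bounded in $L^2$ by the proof of Lemma \ref{l1}. So it tends to $e^{-hY}/\E e^{-hY}$, which gives $\pi(h)$.

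Next we locate the critical value. Let $|\xi_k-\xi|\le k^{-1/2}\log k$. Since $\max_iE_i=O_\PP(\log k)$,
\[
\sum_i\exp(\xi_kE_i/\bar E)=\big(1+O_\PP(k^{-1/2}\log^2k)\big)\sum_ie^{\xi E_i}.
\]
Now $k^{-\xi}\sum_ie^{\xi E_i}-\kappa_k$ converges in law to $Y$. Because $\xi>1/2$, we also have $\kappa_kk^{-1/2}\log^2k\to0$. Therefore
\begin{equation}\label{e4}
k^{1-\xi}q_k(\xi_k)=\kappa_k+y_\gamma+o(1).
\end{equation}

Put $\epsilon_{n,k}=\max_{i\le k+1}|X_{(i)}\Gamma_i^\xi/b_n-1|$. Suppose that
\begin{equation}\label{e5}
k=k_n\to\infty\qquad\text{and}\qquad \epsilon_{n,k}=o_\PP(k^{-1/2}).
\end{equation}
The average $k^{-1}\sum_{i\le k}\log(\Gamma_{k+1}/\Gamma_i)$ has the law of $\bar E$. So $H_k=\xi+O_\PP(k^{-1/2})$, and
\[
\frac{X_{(k+1)}}{b_n}=k^{-\xi}\big(1+O_\PP(k^{-1/2})\big),\qquad \sum_{i\le k}\frac{X_{(i)}}{b_n}=\kappa_k+Y+o_\PP(1).
\]
Together with \eqref{e4}, these give
\[
\frac{kX_{(k+1)}}{b_n}\big(A_k-q_k(H_k)\big)=Y-y_\gamma+o_\PP(1).
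\]
Thus \eqref{e5} implies that $\varphi_{n,k}=\varphi_n^*$ with probability tending to one under $\PP$, and hence under $\QQ_n$.

The assumption of (b) gives $\bar F^{-1}(s)=(C/s)^\xi(1+o(|\log s|^{-1/2}))$. So \eqref{e5} holds for $k=\lfloor\log n\rfloor$, and (b) follows.

For fixed $k$, regular variation gives $\epsilon_{n,k}\to0$ in probability. If the double limit in (a) were not zero, we could choose $k_j\to\infty$ and $n_j$ so large that \eqref{e5} holds along $(n_j,k_j)$ while the disagreement probabilities stay away from zero. This contradicts what we have just shown. Finally, for fixed $k$, the pair $(H_k,A_k)$ converges in law to $(\xi\bar E,k^{-1}\sum_ie^{\xi E_i})$. The vector $(E_i/\bar E)$ is independent of $\bar E$, and $q_k$ is continuous. So the size tends to $\gamma$. \hfill$\square$

\medskip
Neither the double limit in (a) nor the restriction on $a$ is an artifact of our test. Let $\mathcal C_a$ be the class of laws on $[1,\infty)$ with density $g(x)x^{-a-1}$, where $\log g$ is bounded and has a limit at infinity.

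\begin{theorem}\label{t3}
Let $h>0$, and let $\varphi_n$ be any tests with $\limsup_n\E_F\varphi_n\le\gamma$ for each $F\in\mathcal C_a$.

\textup{(a)} If $1<a<2$, there is an $F\in\mathcal C_a$ such that the power of $\varphi_n$ against $F^{h/b_n}$ does not tend to $\pi(h)$.

\textup{(b)} If $a>2$ and $\tau_n=h/\sqrt{n\Var_FX}$, then $\inf_{F\in\mathcal C_a}\limsup_n\E_{F^{\tau_n}}\varphi_n\le\gamma$. The oracle's power tends to $\Phi(z_\gamma+h)$ for every $F\in\mathcal C_a$.
\end{theorem}

Both parts rest on a gliding hump construction of a classical kind.

\begin{lemma}\label{l2}
Suppose that for every $F\in\mathcal C_a$ and $\delta>0$ there are $G_n\in\mathcal C_a$ with
\[
d_{TV}(G_n,F)\to0,\qquad\limsup_n\|\log (dG_n/dF)\|_\infty\le\delta,\qquad\limsup_n\E_{G_n}\varphi_n>\gamma'.
\]
Then $\limsup_n\E_G\varphi_n\ge\gamma'$ for some $G\in\mathcal C_a$.
\end{lemma}

\noindent\textbf{Proof.} Choose inductively $F_j\in\mathcal C_a$ and increasing $n_j$ with
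\[
\|\log(dF_j/dF_{j-1})\|_\infty\le2^{-j},\qquad d_{TV}(F_j,F_{j-1})\le2^{-j}/n_{j-1},\qquad \E_{F_j}\varphi_{n_j}>\gamma'.
\]
The log-densities converge uniformly, so $F_j$ tends to some $G\in\mathcal C_a$. Since $n_jd_{TV}(G,F_j)\le2^{-j}$, we get $\E_G\varphi_{n_j}\ge\gamma'-2^{-j}$. \hfill$\square$

\medskip
\noindent\textbf{Proof of Theorem \ref{t3}.} (a) Suppose that the power tends to $\pi(h)$ for every $F\in\mathcal C_a$. Fix $F$, and write the oracle as $\I_{[L_n\ge l_n]}$. Then
\[
\E_F|\varphi_n^*-\varphi_n||L_n-l_n|=\E_F(\varphi_n^*-\varphi_n)L_n-l_n(\gamma-\E_F\varphi_n)\le o(1).
\]
The limit law of $L_n-l_n$ is continuous, so $\varphi_n-\varphi_n^*\to0$ in probability under $F$.

Let $dG_n/dF$ be proportional to $\exp(-\delta\I_{[\varepsilon b_n<x\le b_n]})$. The $\chi^2$ divergence of $G_n$ from $F$ is $O(1/n)$. By contiguity, $\varphi_n-\varphi_n^*\to0$ under $G_n$ too. Splitting the sum at $b_n$ shows that the $L^1$ norm of $(S_n-n\E_{G_n}X)/b_n$ under $G_n$ is eventually bounded by a constant independent of $\varepsilon$. On the other hand,
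\[
\frac{n(\E_{G_n}X-\E_FX)}{b_n}\to-(1-e^{-\delta})\int_\varepsilon^1av^{-a}dv,
\]
which tends to $-\infty$ as $\varepsilon\to0$. For small $\varepsilon$ we thus have $\liminf_n\E_{G_n}\varphi_n>1/2$. By Lemma \ref{l2}, this contradicts the level of $\varphi_n$.

(b) Take $x_n=n^\rho$ with $1/a<\rho<1/2$, and let $dG_n/dF$ be proportional to $e^{-\tau_n\min(x,x_n)}$. Then $G_n\in\mathcal C_a$ and $\|\log(dG_n/dF)\|_\infty\to0$. Moreover $d_{TV}(G_n,F^{\tau_n})\le C\bar F(x_n)=o(1/n)$. If the infimum exceeded some $\gamma'>\gamma$, Lemma \ref{l2} would again contradict the level. The oracle's power was found in the proof of Theorem \ref{t1}(c). \hfill$\square$

\section{Application to generalized hyperbolic models}\label{s4}

\subsection{The model}
A \textit{Gh} variable \cite{BN} with index $\lambda=-a<0$ can be written as
\[
X=\mu+\beta W+\sqrt W Z .
\]
Here $Z$ is standard normal, and $W>0$ is independent of $Z$ with density proportional to $w^{-a-1}\exp(-\delta^2/(2w)-tw)$, where $\delta>0$ and $t\ge0$. The usual shape parameter is $\alpha=\sqrt{\beta^2+2t}$. Put $\eta=(a,\beta,\delta,\mu)$ and $\theta=(\eta,t)$, and also
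\[
p=a+\tfrac12,\qquad y=x-\mu,\qquad r=\sqrt{\delta^2+y^2},\qquad B_p(z)=\frac{2^{1-p}}{\Gamma(p)}z^pK_p(z),
\]
where $K_p$ is the modified Bessel function and $B_p(0)=1$. The density of $X$ is
\begin{equation}\label{e6}
f_\theta(x)=\frac{\Gamma(p)\,\delta^{2a}}{\sqrt\pi\,\Gamma(a)B_a(\delta\sqrt{2t})}\;e^{\beta y}\,r^{-2p}B_p(\alpha r).
\end{equation}
For $t>0$ both tails are semi-heavy, and $a=1/2$ gives the normal inverse Gaussian law. For $t=0$ we get the skew Student law with $\nu=2a$ degrees of freedom \cite{AH}. If moreover $\beta>0$, then $\bar F(x)\sim Cx^{-a}$ and the left tail is exponentially small. If $\beta<0$, the same holds for the losses $-X$.

\subsection{Skew Student laws}

\begin{theorem}\label{t4}
Let $F$ be skew Student with $\beta>0$ and $\nu>2$. Let $\hat\eta$ be the maximum likelihood estimator in the skew Student family, over a compact set that contains the true value in its interior. Fix $u\in\mathbb R$.

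\textup{(a)} The local alternatives with $\tau_n>0$ are eventually semi-heavy \textit{Gh} laws. The graphical test at $u$ matches the oracle against all local alternatives if and only if $\nu\le4$.

\textup{(b)} Let $\nu<4$. Let $J_n$ be intervals that cover $e(u)$ with asymptotic probability at least $1-\gamma$ under every local alternative. Then for some $c>0$,
\[
\liminf_n\PP\big(|J_n|\ge c\,n^{2/\nu-1}\big)>0.
\]
\end{theorem}

So for $\nu=2.5$ no valid band has width $o(n^{-1/5})$, even if the law is known to be \textit{Gh}.

\medskip
\noindent\textbf{Proof.} (a) By \eqref{e6}, tempering leaves $\alpha$ fixed and replaces $\beta$ by $\beta-\tau$. Also $\E e^{-\tau X}\le e^{-\tau\mu}$ for $0\le\tau\le2\beta$. Near the true value, the scores are bounded by $C(1+x_-+\log(1+x_+))$, which has a square integrable envelope against all nearby densities. So the model is differentiable in quadratic mean \cite[Lemma 7.6]{vdV}. We show in Subsection \ref{ss1} that the information is invertible and $\hat\eta$ is consistent. Hence $\hat\eta$ is efficient \cite[Theorem 5.39]{vdV}. The variance is infinite exactly when $\nu\le4$, and Theorem \ref{t1} applies.

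(b) Since $x(1-e^{-\tau x})\ge0$, for small $\tau$ we have
\[
M(\tau)(\E X-\E_{F^\tau}X)=\E X(1-e^{-\tau X})+O(\tau)\ge c\tau^{-1}\bar F(1/\tau)-C\tau\ge c\tau^{a-1}.
\]
Tempering changes $\E\min(X,u)$ and $\bar F(u)$ by only $O(\tau)$. So it lowers $e(u)$ by at least $c\tau^{a-1}$. Take $\tau=hn^{-1/a}$. By Lemma \ref{l1}, for small $h$ the two laws of the sample are eventually within total variation distance $(1-2\gamma)/2$. Then $J_n$ contains both values of $e(u)$ with $\PP$-probability at least $(1-2\gamma)/2-o(1)$. \hfill$\square$

\subsection{Arbitrary skewness}
Some of the laws fitted in \cite{LBDS} have $\beta$ very close to $0$, so a result for fixed $\beta>0$ is not enough. We therefore turn to the likelihood ratio, which is commonly referred to a $\chi^2$ law in this problem \cite{PR}.

Let $\mathcal K$ be a compact set of values of $\eta$ with $a>0$ and $\delta>0$, and let $\Theta=\mathcal K\times[0,t_1]$ with $t_1>0$. Put
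\[
\ell_n(\theta)=\sum_i\log f_\theta(X_i),\qquad \Lambda_n=\sup_\Theta\ell_n-\sup_{\mathcal K\times\{0\}}\ell_n .
\]
To describe the limit, fix $a\in(1,2)$. Let $N$ be a Poisson process on $(0,\infty)\times\mathbb R$ with intensity $\Pi=av^{-a-1}dv\,d\Phi(z)$. For $0\le b<\infty$ and $\rho=|bv+\sqrt v\,z|$, put
\[
g_b(h)=\log B_p(b\rho)-\log B_p\big(\sqrt{b^2+2h}\,\rho\big),\qquad g_\infty(h)=hv .
\]
Define
\[
\mathcal L_b(h)=-\int g_b(h)\,d(N-\Pi)-\int\big(e^{-g_b(h)}-1+g_b(h)\big)d\Pi,\qquad \Lambda_{a,b}=\sup_{h\ge0}\mathcal L_b(h).
\]

\begin{theorem}\label{t5}
Let $\eta_n=(a_n,\beta_n,\delta_n,\mu_n)\in\mathcal K$ converge to a point $\eta_0$ whose index $a$ lies in $(1,2)$. Put $w_n=\frac12\delta_n^2(n/\Gamma(a_n+1))^{1/a_n}$, and suppose that $|\beta_n|\sqrt{w_n}\to b\in[0,\infty]$.

\textup{(a)} Under $(\eta_n,0)$, $\Lambda_n$ converges in law to $\Lambda_{a,b}$. If $b=0$ or $b=\infty$, then $\PP(\Lambda_{a,b}>0)\ge1/a>1/2$.

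\textup{(b)} For every compact $\mathcal K_0\subset\mathcal K$ on which $1<a<2$, and every $x>0$,
\[
\limsup_{n\to\infty}\ \sup_{\eta\in\mathcal K_0}\PP_{\eta,0}(\Lambda_n>x)\le e^{-x}.
\]

\textup{(c)} Against $(\eta_n,h/w_n)$, the lower limit of the power of the test $\{\Lambda_n>\log(1/\gamma)\}$ tends to one as $h\to\infty$. As $h\to0$, the upper limit of the power of any level $\gamma$ test is at most $\gamma+O(h^{a/2})$.

\textup{(d)} If $\eta_n=\eta_0$ and $\beta>0$, then under $(\eta_0,0)$ and for any fixed $u$,
\[
\Lambda_n=\Gamma(2-a)\Big(\frac{(a-1)\,n\bar F(u)\,(e(u)-e_n(u))_+}{a\,\Gamma(2-a)\,\beta w_n}\Big)^{a/(a-1)}+o_\PP(1).
\]
\end{theorem}

The proof is in the Appendix.

\medskip
\noindent\textbf{Remark.} By (a), Chernoff's boundary limit $\frac12\chi_0^2+\frac12\chi_1^2$ for $2\Lambda_n$ \cite{Che} fails for every fixed Student law, skew or not, with $2<\nu<4$. By (b) and (c), the $\chi_2^2$ quantile gives a test that is valid uniformly in the skewness and detects tempering at the best rate. By (d), for fixed $\beta>0$ the five-parameter likelihood ratio is asymptotically a function of one point of the mean excess plot.

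\section{Conclusion}

When the mean is finite and the variance infinite, the mean excess plot loses nothing against local exponential tempering in a regular model. For regularly varying tails of index in $(1,2)$ it loses arbitrarily little without a model. The reason is that the sum is sufficient for $\tau$, the plot recovers it up to $O_\PP(\sqrt n)$, and an error of that size is negligible exactly when the variance is infinite.

All our results are asymptotic and concern independent observations. We have not treated other shapes of cutoff or serial dependence. For $b<\infty$ we have shown that the likelihood ratio test has the optimal rate, but not that it has the optimal power.

\section{Appendix}

\subsection{Bessel computations}\label{ss1}
We have $B_p(z)=\E\exp(-z^2/(4G))$, where $G$ is a gamma variable of shape $p$. Also $-\partial_z\log B_p=K_{p-1}/K_p$, which lies in $[0,1]$ for $p\ge1/2$. For large $z$ we use the usual asymptotic expansion of $K_p$, which is locally uniform in $p$ and may be differentiated.

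\emph{Continuity.} These facts give $|\partial_p\log B_p(z)|\le C\log(2+z)$, and they show that $B_a(z)$ is H\"older continuous in $(a,z)$ on compact sets. So on $\Theta$,
\begin{equation}\label{a1}
|\log f_\theta(x)-\log f_{\theta'}(x)|\le C(1+|x|)\,|\theta-\theta'|^c .
\end{equation}

\emph{Identifiability.} The density extends holomorphically to $\{\operatorname{Re}r^2>0\}$. This region contains the closed strip $|\operatorname{Im}x|\le\delta$, except for the points $\mu\pm i\delta$, where the density blows up like $r^{-2p}$. Hence the law determines $\delta$, $\mu$ and $a$. The limits $\beta\mp\alpha$ of $x^{-1}\log f_\theta(x)$ at $\pm\infty$ then determine $\beta$ and $t$.

\emph{The scores.} Let $t=0$ and $a>1$. We claim that the four scores for $\eta$ are linearly independent on every interval. A real linear relation between them would extend to the segment $y=is$, $0\le s<\delta$. As $s\uparrow\delta$, the scores for $\mu$, $\delta$ and $a$ equal $2pis/r^2$, $-2p\delta/r^2$ and $-\log r^2$, up to bounded terms. The score for $\beta$ is bounded and has imaginary part $s$. So the four coefficients vanish in turn.

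\emph{Localization.} Suppose that the sample comes from $\theta_n\in\Theta$ and that $\E|X|$ is bounded. Then, for every $\varepsilon>0$, with probability tending to one,
\begin{equation}\label{a2}
\ell_n(\theta)<\ell_n(\theta_n)\quad\text{for all }\theta\in\Theta\text{ with }n\,d_H^2(f_\theta,f_{\theta_n})\ge n^{\varepsilon}.
\end{equation}
Indeed $\max_i|X_i|\le n^2$ with probability tending to one. On this event, by \eqref{a1}, a net of polynomial size in the set of such $\theta$ approximates $\ell_n$ there to within $1/2$. At each point of the net, Markov's inequality for the square root of the likelihood ratio gives
\[
\PP(\ell_n(\theta)\ge\ell_n(\theta_n)-1)\le\exp(1/2-n^\varepsilon/2).
\]
A union bound proves \eqref{a2}. With identifiability and compactness, it gives the consistency used in Theorem \ref{t4}.

\emph{The conditional mean of $W$.} Given $X=x$, the density of $W$ is proportional to $w^{-p-1}\exp(-r^2/(2w)-\alpha^2w/2)$. Its mean $\omega_\theta(x)$ is therefore increasing in $r$ and decreasing in $t$. We have
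\[
\partial_t\log f_\theta=\E_\theta W-\omega_\theta,\qquad
\omega_\theta=r^2\varrho_p(\alpha r),\qquad
\varrho_p(z)=\frac{K_{p-1}(z)}{zK_p(z)}=\frac{B_{p-1}(z)}{2(p-1)B_p(z)} .
\]
For $p$ in a compact subset of $(3/2,\infty)$, the last expression for bounded $z$ and the expansion for large $z$ give
\[
\varrho_p(z)\asymp(1+z)^{-1},\qquad|\partial_p\varrho_p(z)|\le C(1+z)^{-1},\qquad|\varrho_p'(z)|\le C(1+z)^{-2}.
\]
Since $|\partial_\beta\alpha|\le1$ and $r\ge\delta$, for $\theta$ near $(\eta_0,0)$ we obtain
\begin{equation}\label{a3}
\omega_\theta\asymp\frac{r^2}{1+\alpha r}\ge c,\qquad|\nabla_\eta\omega_\theta|\le C\omega_\theta^{3/2},\qquad|\nabla_\eta\E_\theta W|\le C .
\end{equation}
The last bound holds because the covariances of $W$ with $\log W$ and with $1/W$ are bounded when $a$ stays away from $1$.

\subsection{A maximal inequality}
The proof below is the stopping argument that Ming, Ramdas, Shen, Wang and Waudby-Smith \cite{Ming} use for demi-supermartingales. Stochastic ordering supplies the one-step inequality.

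\begin{lemma}\label{l3}
Fix $\eta$, and put $L_t=\exp(\ell_n(\eta,t)-\ell_n(\eta,0))$. For $s\ge0$ and $x>0$,
\[
\PP_{\eta,0}\Big(\sup_{t\ge s}L_t>x\Big)\le\E_{\eta,0}\min(1,L_s/x).
\]
\end{lemma}

\noindent\textbf{Proof.} Since $\omega_\theta$ increases with $r$, the ratio $f_{\eta,t'}/f_{\eta,t}$ is a decreasing function of $r$ for $t'>t$. So $r$ is stochastically decreasing in $t$. Take $s=s_0<\dots<s_m$, and put $\Omega_j=\{L_{s_0}\le x,\dots,L_{s_j}\le x\}$. This event is increasing in the $n$ observed values of $r$. Hence
\[
\E_{\eta,0}(L_{s_{j+1}}-L_{s_j})\I_{\Omega_j}=\PP_{\eta,s_{j+1}}(\Omega_j)-\PP_{\eta,s_j}(\Omega_j)\le0 .
\]
Summing over $j$ gives $x\,\PP_{\eta,0}(\Omega_0\setminus\Omega_m)\le\E_{\eta,0}L_s\I_{\Omega_0}$. Add $x\,\PP_{\eta,0}(\Omega_0^c)$ to both sides and refine the grid. \hfill$\square$

\subsection{Proof of Theorem \ref{t5}}
Let $\theta_n=(\eta_n,0)$, and write $X_i=\mu_n+\beta_nW_i+\sqrt{W_i}Z_i$. Put $V_i=(1+W_i)(1+Z_i^2)$.

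\emph{Step 1: Hellinger distances.} Let $\theta=(\eta,t)$ lie in a small neighbourhood of $(\eta_0,0)$, and let $n$ be large. We have
\begin{align}
d_H(f_\theta,f_{\theta_n})&\ge c|\eta-\eta_n|-Ct,\label{a4}\\
d_H(f_{\eta,t},f_{\eta_n,t})&\le C|\eta-\eta_n|,\label{a5}\\
d_H^2(f_{\eta_n,t},f_{\theta_n})&\ge c\,t^{a_n}.\label{a6}
\end{align}
For \eqref{a4}, restrict the integral to $0\le x\le1$. There $\sqrt{f_\theta}$ is continuously differentiable in $\theta$, and the scores for $\eta$ are linearly independent.

For \eqref{a5}, pass to the pair $(W,X)$, which can only increase $d_H$. Its scores for $\eta$ are the centered versions of $-\log W$, $\sqrt WZ$, $-\delta/W$ and $Z/\sqrt W$. Their variances are bounded, since $a>1$.

For \eqref{a6}, write
\[
f_{\eta_n,t}/f_{\theta_n}=e^{-g}/\E e^{-tW},\qquad g=\int_0^t\omega_{\eta_n,s}\,ds\ge t\,\omega_{\eta_n,t}.
\]
Consider the event that $W\ge L/t$, $|Z|\ge1$ and $\beta_nZ\ge0$. On it $r\ge|\beta_n|W+\sqrt W$, so $g\ge c\sqrt L$ for $L\ge1$, by \eqref{a3}. For a large fixed $L$ and small $t$, the density ratio is at most $1/2$ on this event. The event has probability at least $ct^{a_n}$, which proves \eqref{a6}.

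By \eqref{a5} and \eqref{a6}, $d_H(f_\theta,f_{\theta_n})\ge ct^{a_n/2}-C|\eta-\eta_n|$. Combine this with \eqref{a4}. Since $a<2$, the term $Ct$ is negligible, and
\[
d_H(f_\theta,f_{\theta_n})\ge c\,\big(|\eta-\eta_n|+t^{a_n/2}\big).
\]
Outside the neighbourhood, the distance is bounded below by identifiability and compactness. So by \eqref{a2}, for every $\varepsilon>0$ and with probability tending to one, we have $\ell_n<\ell_n(\theta_n)$ outside
\[
U_n=\{\theta\in\Theta:\ |\eta-\eta_n|\le n^{-1/2+\varepsilon},\ t\le n^{-1/a+\varepsilon}\}.
\]

\emph{Step 2: the parameters separate.} Take $\varepsilon$ small. With probability tending to one, $\max_iW_i\le n^{1-2\varepsilon}$. On this event $|\beta-\beta_n|W_i\le\sqrt{W_i}$ whenever $|\eta-\eta_n|\le n^{-1/2+\varepsilon}$. The value of $r$ at $X_i$ is then at most $C(\sqrt{V_i}+|\beta|W_i)$, and \eqref{a3} gives
\begin{equation}\label{a7}
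\omega_\theta(X_i)\le CV_i .
\end{equation}
For $\eta=\eta_n$ this bound holds on the whole sample space. Integrating the gradient bounds in \eqref{a3}, we get on $U_n$
\[
|\ell_n(\eta,t)-\ell_n(\eta,0)-\ell_n(\eta_n,t)+\ell_n(\eta_n,0)|\le Ct\,|\eta-\eta_n|\sum_iV_i^{3/2}.
\]
The $V_i$ have bounded moments of each order below $a$. So the sum is $O_\PP(n^{\max(1,3/(2a))+\varepsilon})$, and the right side is $O_\PP(n^{\zeta+3\varepsilon})$ with
\[
\zeta=\max\Big(\frac12-\frac1a,\ \frac1{2a}-\frac12\Big).
\]
Since $1<a<2$, we have $\zeta<0$. As $U_n$ is a product set, it follows that
\begin{equation}\label{a8}
\Lambda_n=\sup_{0\le h\le t_1w_n}\mathcal L_n(h)+o_\PP(1),\qquad\mathcal L_n(h)=\ell_n(\eta_n,h/w_n)-\ell_n(\eta_n,0).
\end{equation}
Lemma \ref{l3} with $s=0$ and a subsequence argument now prove (b).

\emph{Step 3: the limit process.} Put $g_n(h,x)=\int_0^{h/w_n}\omega_{\eta_n,s}(x)ds$. Then
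\[
\mathcal L_n(h)=-\sum_ig_n(h,X_i)-n\log\E e^{-g_n(h,X)}.
\]
By \eqref{a7}, $0\le\partial_hg_n\le CV/w_n$. Also $n/w_n^2\to0$. So, uniformly for $h$ in an interval $[0,K]$,
\[
\mathcal L_n(h)=-\sum_i\big(g_n(h,X_i)-\E g_n\big)-n\E\big(e^{-g_n}-1+g_n\big)+o(1).
\]
The intensity of the points $W_i/w_n$ has density $a_nv^{-a_n-1}e^{-\delta_n^2/(2w_nv)}$. Hence the points $(W_i/w_n,Z_i)$ converge to $N$ on $\{v>\epsilon\}$ for each $\epsilon>0$. By the symmetry of $Z$ we may assume $\beta_n\ge0$.

At $W=w_nv$ and $Z=z$, we have $g_n(h,X)\to g_b(h)$, locally uniformly in $(h,v,z)$. For $b<\infty$ this follows from \eqref{e6} and $r/\sqrt{w_n}\to\rho$. For $b=\infty$ it follows from $r\sim\beta_nw_nv$, $\alpha\sim\beta_n$ and $\alpha r\to\infty$, which give $\omega/w_n\to v$. So the contribution of $\{W>\epsilon w_n\}$ converges in $C[0,K]$. The expectations converge by domination, since $a>1$.

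For the remaining observations,
\[
n\,\E\big[(V/w_n)^2\I_{[W\le\epsilon w_n]}\big]\le C\epsilon^{2-a_n}+o(1).
\]
Up to a constant, this bounds their contribution to the deterministic term. It also bounds the variance of the $h$-derivative of their centered sum, and hence the second moment of the supremum of that sum on $[0,K]$. The same bounds hold for the limit. Letting $\epsilon\to0$, we conclude that $\mathcal L_n\to\mathcal L_b$ in law in $C[0,K]$. The same truncation shows that the convergence is joint with
\[
\sum_i(W_i-\E W)/w_n\to Y=\int v\,d(N-\Pi).
\]

By Lemma \ref{l3} and \eqref{a6}, for large $n$,
\begin{equation}\label{a9}
\PP\Big(\sup_{h\ge K}\mathcal L_n(h)>0\Big)\le\E e^{\mathcal L_n(K)/2}\le\exp(-cK^{a_n}).
\end{equation}
The corresponding bound passes to $\mathcal L_b$. With \eqref{a8}, this proves the convergence in (a).

\emph{Step 4: the remaining statements.} Let $b=0$ or $b=\infty$. As $h\downarrow0$, $g_b(h)/h$ tends to $vz^2/(2p-2)$ or to $v$ respectively, and it is dominated by $Cv(1+z^2)$. The second integral in $\mathcal L_b(h)$ is $O(h^a)$. So $-\mathcal L_b(h)/h$ tends in probability to a centered, spectrally positive $a$-stable variable. Such a variable is negative with probability $1/a$. This completes (a).

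For (c), let $\QQ_n$ be the law of the sample under $(\eta_n,t)$ with $t=h/w_n$. By Jensen's inequality,
\[
\E e^{2\mathcal L_n(h)}\le\big(\E e^{-2tW}/(\E e^{-tW})^2\big)^n\le\exp(Ch^{a_n}).
\]
This gives the bound for small $h$. It also gives contiguity, so \eqref{a8} holds under $\QQ_n$. By the second inequality in \eqref{a9},
\[
\QQ_n(\mathcal L_n(h)\le x)\le e^{x/2}\,\E e^{\mathcal L_n(h)/2}\le e^{x/2}\exp(-ch^{a_n}),
\]
which gives the claim for large $h$.

For (d) we have $b=\infty$ and $\mathcal L_\infty(h)=-hY-\Gamma(2-a)h^a/(a-1)$. Its supremum is
\[
\Gamma(2-a)\Big(\frac{(a-1)Y_-}{a\,\Gamma(2-a)}\Big)^{a/(a-1)}.
\]
The variable $\sqrt WZ$ has a finite variance. So by \eqref{e1},
\[
n\bar F(u)(e_n(u)-e(u))=\beta\sum_i(W_i-\E W)+O_\PP(\sqrt n).
\]
Since $\sqrt n=o(w_n)$, the joint convergence in Step 3 gives (d). \hfill$\square$

\end{document}
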